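# On the Distance of a Time-Dependent Formulation from the Subtour Relaxation and a Worst-Case Classification of ATSP Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau strengthened the multicommodity flow model for the asymmetric traveling salesman problem (ATSP) by indexing arcs by their position in the tour. They raised the question of which inequalities this implies in the space of the arc variables. We show that the total effect of these inequalities is bounded independently of the number of nodes. Every point of the subtour polytope is within ℓ₁-distance 50 of the projection of their model EC-MCF. Hence, for arbitrary position-independent costs, the two linear programming bounds differ by at most 25 times the range of the arc costs, and this is best possible up to the constant. For symmetric costs the same holds for their strongest model EC-MCF++, which also has precedence variables. For asymmetric costs, precedence variables can gain an amount linear in the number of nodes. Nevertheless, under the triangle inequality, every formulation between the subtour relaxation and EC-MCF++ has exactly the same worst-case integrality ratio.

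## 1 Introduction

Formulations for the ATSP are usually classified by dominance between their linear programming relaxations. Classifications of this kind were given by Langevin et al. [16], Padberg and Sung [19], Gouveia and Voss [14] and Öncan et al. [18]. Godinho, Gouveia and Pesneau [9] placed a family of time-dependent flow models at the top of this order. Dominance tells us which of two bounds is larger, but not by how much. In this paper we measure the difference.

Let $V=\{1,\dots,n\}$ with $n\ge4$, and let $A$ be the set of ordered pairs of distinct nodes. Node 1 is the depot. Given real costs $c_{ij}$, the ATSP asks for a Hamiltonian circuit of minimum cost. We write $\Delta(c)=\max c_{ij}-\min c_{ij}$. The costs are *metric* if they are nonnegative and satisfy the triangle inequality. They need not be symmetric. Throughout, costs do not depend on positions.

The standard multicommodity flow model is equivalent to the subtour relaxation of Dantzig, Fulkerson and Johnson [5], denoted by DFJ. The model C-MCF of [9] makes each commodity follow a circuit with exactly $n$ arcs. The model EC-MCF also makes all commodities use each arc in the same positions. The models EC-MCF+ and EC-MCF++ add precedence constraints. Section 2.4 of [9] asks which inequalities C-MCF implies in the arc variables, and points to one family found in [8]. We obtain the following results.

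1. The projections of C-MCF and EC-MCF lie within ℓ₁-distance 50 of every point of the subtour polytope. Their bounds exceed the DFJ bound by at most $25\Delta(c)$, and for each $n$ the excess can be $\Delta(c)/4$.
2. For symmetric costs, the bound of EC-MCF++ also exceeds the DFJ bound by at most $25\Delta(c)$.
3. For asymmetric metric costs, the precedence model of Claus [4], which has no positions, can exceed EC-MCF by $\Omega(n)\Delta(c)$.
4. On every family of metric instances closed under repeating nodes, all these formulations have the same worst-case ratio as DFJ.

We do not give a linear description of the projection. The first result bounds the combined strength of all its inequalities instead.

The closest earlier work is the cut description of EC-MCF in the position-indexed variables by Godinho et al. [10], from which we start. Abeledo et al. [1] study further inequalities in that space. Goemans [11] introduced worst-case comparisons between classes of TSP inequalities. Lower bounds on the integrality ratio after lift-and-project were proved by Watson [22] and Cheriyan et al. [3], and size lower bounds for approximate formulations of the metric TSP appear in [23]. To our knowledge, no bound of the first kind above was known for a time-dependent formulation.

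Section 2 reviews the models. Section 3 proves the first result, Section 4 the second and third, and Section 5 the fourth. Section 6 presents the resulting classification.

## 2 Flow based formulations

We write $v(\mathrm P_L)$ for the linear programming bound of a model P. For node sets $S,S'$, we write $x(S,S')$ for the sum of $x_{ij}$ over $i\in S$, $j\in S'$, $i\ne j$.

### 2.1 Path-based formulations

The *subtour polytope* $\mathcal S(V)$ consists of the vectors $x\ge0$ such that

$$x(V,\{j\})=x(\{j\},V)=1\qquad\text{for all } j\in V,\tag{1}$$

$$x(V\setminus S,S)\ge1\qquad\text{for all }\emptyset\ne S\subsetneq V.\tag{2}$$

The model P-MCF replaces (2) by a unit flow $y^k\le x$ from 1 to each $k\ne1$. This flow uses no arc entering 1 or leaving $k$. The projection of P-MCF is $\mathcal S(V)$.

### 2.2 n-Circuit-based formulations

An *$n$-circuit$(k)$* is a sequence $1=w_0,w_1,\dots,w_n=1$ in which consecutive nodes differ, no interior node is 1, and $k$ occurs exactly once. Other nodes may be repeated or omitted. The arc $(w_{h-1},w_h)$ is in position $h$.

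In [9] these sequences are the paths of an acyclic two-layered network, and each commodity is a unit flow in that network. By path decomposition, the relaxations can therefore be stated as follows. Both include (1).

- **C-MCF.** For each $k\neq1$ there is a random $n$-circuit$(k)$ that uses each arc $(i,j)$ an expected number $x_{ij}$ of times.
- **EC-MCF.** There is a vector $z=(z^h_{ij})$ with $\sum_hz^h_{ij}=x_{ij}$ such that, for each $k\ne1$, some random $n$-circuit$(k)$ has $(i,j)$ in position $h$ with probability $z^h_{ij}$, for all $i,j,h$.

### 2.3 Formulations with precedence variables

In the models of Section 2.2, let $v_j^k$ be the expected number of visits to $j$ before $k$ in the random circuit of commodity $k$. In P-MCF, let $v_j^k$ be the flow of $y^k$ entering $j$. For distinct $i,j,k\neq1$, consider

$$v_j^k+v_k^j=1,\tag{3}$$

$$v_i^j+x_{ji}+v_j^k+v_k^i\le2.\tag{4}$$

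The suffix + means that (3) is added, and ++ that both are added. The model P-MCF+ is due to Claus [4]. Adding (4) to it gives the model SST of Sherali et al. [20], up to equivalence.

By [9], all these models have a bound between $v(\mathrm{DFJ}_L)$ and $v(\text{EC-MCF++}_L)$. Moreover, EC-MCF dominates C-MCF, and every model containing (3) dominates P-MCF+.

## 3 Comparing with the Dantzig, Fulkerson and Johnson formulation

Our plan is to give every arc the same value in all interior positions. A subtour point may need a small perturbation before this yields a feasible solution. We show that mixing in a proportion $22/(n-2)$ of the uniform point always suffices.

### 3.1 Stationary solutions

Put $U=V\setminus\{1\}$, $T=n-1$ and $N=n-2$. For a nonnegative vector $X$ on the arcs of $U$ that satisfies (1) on $U$, define the *stationary solution* $z(X)$ by

$$z^1_{1j}=z^n_{j1}=\frac1T,\qquad z^h_{ij}=\frac{X_{ij}}T\qquad(i,j\in U,\ 2\le h\le T).$$

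Its arc vector $x(X)$ equals $1/T$ on the arcs at the depot and $(N/T)X$ elsewhere. It satisfies (1) on $V$.

Fix $k\in U$. A *$k$-sequence* is a sequence $Y=(Y_1,\dots,Y_T)$ of subsets of $U$, each containing $k$. Put $Z_h=U\setminus Y_h$ and

$$\kappa_X(Y)=|Y_1|+\sum_{h=1}^{N}X(Z_h,Y_{h+1}).$$

The next statement is the cut description of [10], specialized to stationary solutions.

**Proposition 3.1** *If $\kappa_X(Y)\ge T$ for every $k\in U$ and every $k$-sequence $Y$, then $z(X)$ is feasible for $\text{EC-MCF}_L$.*

**Proof.** Consider the network with nodes $(1,0)$, $(1,n)$ and $(i,h)$ for $i\in U$, $1\le h\le T$. The arc from $(i,h-1)$ to $(j,h)$ has capacity $z^h_{ij}$. The capacities themselves form a unit flow from $(1,0)$ to $(1,n)$.

Take $(1,0)$ as the source and all nodes $(k,h)$ as sinks. The minimum cut has capacity $\min_Y\kappa_X(Y)/T\ge1$. Hence there is a unit flow $f\le z$ whose paths stop at their first sink.

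The arcs leaving the source have total capacity 1, and so have the arcs entering the sinks. Thus $f$ saturates all of them. It follows that $z-f$ sends $1/T$ from each $(k,h)$ to $(1,n)$ and never enters a copy of $k$. Joining the paths of $f$ to those of $z-f$ expresses $z$ as a convex combination of $n$-circuits$(k)$. □

### 3.2 Bounding the layered cuts

The following inequality turns the static cuts (2) into a bound over a window of positions. It is in the spirit of the dynamic flow theorem of Ford and Fulkerson [6].

**Proposition 3.2** *Let $X\in\mathcal S(U)$, let $Y$ be a $k$-sequence, and let $1\le p\le q\le T$. For every $j\in U$,*

$$|Y_p|+\sum_{h=p}^{q-1}X(Z_h,Y_{h+1})\ \ge\ |\{h\in[p,q]: j\notin Y_h\}|.\tag{5}$$

**Proof.** Let $\pi(i)$ be the number of $h\in[p,q]$ with $i\in Y_h$. For every arc $(i,l)$,

$$\mathbf 1[l\in Y_p]+\sum_{h=p}^{q-1}\mathbf 1[i\notin Y_h,\ l\in Y_{h+1}]\ \ge\ \max\{\pi(l)-\pi(i),0\},$$

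because each summand is at least $\mathbf 1[l\in Y_{h+1}]-\mathbf 1[i\in Y_h]$.

Multiply by $X_{il}$ and sum over the arcs. The left side becomes that of (5). The right side becomes $\sum_{t\ge1}X(U\setminus S_t,S_t)$, where $S_t=\{i:\pi(i)\ge t\}$. For $\pi(j)<t\le\pi(k)$, the set $S_t$ contains $k$ but not $j$, so its term is at least 1. Since $\pi(k)=q-p+1$, we obtain (5). □

Let $J\in\mathcal S(U)$ be the uniform point, $J_{ij}=1/N$. Put

$$\gamma=\min\{1,22/N\},\qquad X'=(1-\gamma)X+\gamma J.$$

**Proposition 3.3** *For every $X\in\mathcal S(U)$, the solution $z(X')$ is feasible for $\text{EC-MCF}_L$.*

**Proof.** If $N\le22$, then $z(X')=z(J)$ is the average of all tours. So let $N>22$, and suppose that a $k$-sequence $Y$ has $\kappa:=\kappa_{X'}(Y)<T$. By Proposition 3.1 it suffices to reach a contradiction. Write

$$y_h=|Y_h|,\qquad a_h=y_h-1,\qquad b_h=|Z_h|=N-a_h,\qquad b=\min_hb_h,$$

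$$I_h=X'(Z_h,Y_{h+1}),\qquad O_h=X'(Y_h,Z_{h+1}).$$

Set $y_0=y_{T+1}=0$ and $I_0=y_1$, so that $\kappa=\sum_{h=0}^NI_h$.

By (1), $I_h-O_h=y_{h+1}-y_h$ for $1\le h\le N$. Therefore

$$I_h=\max\{y_{h+1}-y_h,0\}+\min\{I_h,O_h\}.\tag{6}$$

Choose $h^*$ with $b_{h^*}=b$. Summing (6) gives

$$\kappa\ \ge\ T-b+\sum_{h=1}^N\min\{I_h,O_h\}.\tag{7}$$

In particular $b\ge1$.

*1. The sequence comes close to $U$.* Let $M=\sum_{h=1}^T a_h$. Some node $j\ne k$ lies in at most $M/N$ of the sets $Y_h$. Applying (5) to $[1,T]$ gives $\kappa_X(Y)\ge T-M/N$.

Since $|Z_h\cap Y_{h+1}|\le a_{h+1}$, we also have

$$J(Z_h,Y_{h+1})\ \ge\ \frac{b_h(1+a_{h+1})-a_{h+1}}N\ \ge\ 1-\frac{a_h}N+\frac{(b-1)a_{h+1}}N.$$

Sum over $h$, add $y_1=1+a_1$, and use $a_1\ge(b-1)a_1/N$. This gives $\kappa_J(Y)\ge T+(b-2)M/N$. Hence

$$\kappa=(1-\gamma)\kappa_X(Y)+\gamma\kappa_J(Y)\ \ge\ T+\frac MN\bigl(\gamma(b-1)-1\bigr).$$

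As $\kappa<T$, we conclude that

$$b-1<N/22.\tag{8}$$

*2. It stays large only briefly.* By (8), $a_{h^*}\ge N/5$. Let $p<h^*<q$ be such that $\{p+1,\dots,q-1\}$ is the maximal interval of positions around $h^*$ on which $a_h\ge N/5$. We allow $p=0$ and $q=T+1$. In all cases $y_p,y_q<N/5+1$.

For each of the $q-p-2$ indices $h$ with $p<h<q-1$,

$$I_h\ge\gamma\,\frac{b_ha_{h+1}}N\ge\frac{\gamma b}5,\qquad O_h\ge\gamma\,\frac{a_hb_{h+1}}N\ge\frac{\gamma b}5.$$

Then (7) and $\kappa<T$ give $q-p-2<5/\gamma=5N/22$. The set $H=[1,p]\cup[q,T]$ of remaining positions therefore has size

$$|H|=N-(q-p-2)>17N/22.\tag{9}$$

*3. It is small in the remaining positions.* For $1\le h\le p$, (6) gives $\kappa\ge y_h+(y_{h^*}-y_p)$. Since $y_{h^*}=T-b$ and sizes are integers, $y_h\le y_p+b-1$. For $q\le h\le T$, the inequality $\kappa\ge y_{h^*}+(y_h-y_q)$ similarly gives $y_h\le y_q+b-1$. By (8),

$$a_h<N/5+N/22=27N/110\qquad\text{for all }h\in H.$$

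So some $j\ne k$ lies outside $Y_h$ for more than $83|H|/110$ positions $h\in H$.

*4. The small positions and the peak together cost more than $T$.* Since $X'\in\mathcal S(U)$, we may apply (5) to $X'$ on $[1,p]$ and on $[q,T]$, omitting an empty window. We obtain

$$\sum_{0\le h<p}I_h+\sum_{q\le h\le N}I_h\ \ge\ \frac{83}{110}|H|-y_q.$$

The terms with $p\le h<h^*$ do not occur here, and they sum to at least $y_{h^*}-y_p$. Using (8) and (9),

$$\kappa-T\ \ge\ \frac{83}{110}|H|-b-y_p-y_q\ >\ \Bigl(\frac{83}{110}\cdot\frac{17}{22}-\frac1{22}-\frac25\Bigr)N-3=\frac{333}{2420}N-3.$$

The last expression is positive for $N\ge22$, a contradiction. □

### 3.3 The projection into the arc variables

To pass from $V$ to $U$ we use the splitting theorem of Mader [17]. Suppose that a node $s$ of a directed multigraph has equal indegree and outdegree, and that every ordered pair of other nodes is joined by $K$ arc-disjoint paths. Then the arcs at $s$ can be paired, and each pair $(i,s),(s,j)$ replaced by $(i,j)$, so that this connectivity is preserved.

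Let $x$ be a vertex of $\mathcal S(V)$. Apply the theorem at the depot to an integral multiple $Kx$, and divide by $K$. We obtain $X=x|_U+\sigma$, where $\sigma\ge0$ has total value 1. No loop is created, since each node keeps indegree 1 and must still receive 1 from the other nodes. Thus $X\in\mathcal S(U)$.

By Proposition 3.3, $x'=x(X')$ belongs to the projection of $\text{EC-MCF}_L$. The positive part of $x'-x$ has total value at most

$$2+1+N\gamma\le25.$$

The three terms come from the arcs at the depot, from $\sigma$, and from $\gamma J$. Both $x$ and $x'$ have total value $n$, so $\|x'-x\|_1\le50$ and $c\cdot x'\le c\cdot x+25\Delta(c)$. Convexity extends this to all of $\mathcal S(V)$, and we have proved our main result.

**Proposition 3.4** *For every $n\ge4$, each point of $\mathcal S(V)$ is within ℓ₁-distance 50 of the projection of $\text{EC-MCF}_L$. For every real cost vector $c$,*

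$$v(\mathrm{DFJ}_L)\le v(\text{C-MCF}_L)\le v(\text{EC-MCF}_L)\le v(\mathrm{DFJ}_L)+25\Delta(c).$$

For metric costs the splitting does not increase the cost. The error term can then be replaced by $22\bar c+\frac1T\sum_{j\in U}(c_{1j}+c_{j1})$, where $\bar c$ is the average cost of an arc of $U$.

We can now address the question in [9].

**Proposition 3.5** *Let $\alpha\cdot x\le\beta$ be implied by $\text{C-MCF}_L$ or by $\text{EC-MCF}_L$.*

1. *The inequality $\alpha\cdot x\le\beta+25\Delta(\alpha)$ is valid for $\mathcal S(V)$.*
2. *If $n\ge25$, $\alpha\ge0$, and $\alpha$ vanishes on the arcs at the depot, then $\alpha\cdot X\le\frac{n-1}{n-24}\,\beta$ is valid for $\mathcal S(U)$.*

**Proof.** The first part is Proposition 3.4 with $c=-\alpha$. For the second, $x(X')\ge\frac NT(1-\gamma)X=\frac{n-24}{n-1}X$ on the arcs of $U$. □

For example, consider a comb or lifted cycle inequality that avoids the depot and is written with nonnegative coefficients. If a point of $\mathcal S(U)$ violates it by a factor $1+\delta$, then EC-MCF does not imply it once $n>24+23/\delta$.

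### 3.4 The gain does not vanish

**Proposition 3.6** *For every $n\ge4$ there are costs with $\Delta(c)=2$ and $v(\text{C-MCF}_L)\ge v(\mathrm{DFJ}_L)+\frac12$.*

**Proof.** Give value 1 to the arcs of the path $4,5,\dots,n$, and value $\frac12$ to

$$(1,2),\ (1,4),\ (2,1),\ (2,3),\ (3,1),\ (3,4),\ (n,2),\ (n,3).$$

This point lies in $\mathcal S(V)$. For $n=4$ it suffices to check (1) and the two-node sets, and replacing a node by a path of unit arcs preserves (2).

Let $B$ be the set of arcs outside its support. A circuit in the support that starts with $(1,2)$ and visits 4 before returning to the depot has at least $3+(n-4)+2=n+1$ arcs. Hence every $n$-circuit$(4)$ that uses $(1,2)$ also uses an arc of $B$. So C-MCF implies $x_{12}\le\sum_{e\in B}x_e$.

Give cost 0 to $(1,2)$, cost 2 to the arcs of $B$, and cost 1 to all other arcs. The C-MCF bound is then at least $n$, while our point costs $n-\frac12$. □

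## 4 Comparing with the Claus formulation

The effect of the precedence constraints depends on whether the costs are symmetric.

### 4.1 Symmetric costs

**Proposition 4.1** *If $c_{ij}=c_{ji}$ for all $i,j$, then $v(\text{EC-MCF++}_L)\le v(\mathrm{DFJ}_L)+25\Delta(c)$.*

**Proof.** In the construction of Section 3.3, replace $X$ by its average with its transpose. It remains in $\mathcal S(U)$, and the cost of $x(X')$ is unchanged. The solution $z(X')$ is now invariant under reversal of circuits.

For each $k$, take a random $n$-circuit$(k)$ representing $z(X')$ and reverse it with probability $\frac12$. It still represents $z(X')$. Each node $j\ne1,k$ is visited once in expectation, so $v_j^k=\frac12$. This gives (3).

Symmetry and the two-node subtour constraints give $X'_{ij}\le\frac12$, and (4) follows. □

Consider $n$ independent uniform points in $[0,1]^d$, with $d\ge2$ fixed and Euclidean costs. Almost surely, the DFJ bound is asymptotic to $\beta_{HK}n^{(d-1)/d}$ [12]. The constant $\beta_{HK}$ is strictly smaller than the corresponding constant for optimal tours [7]. Since $\Delta(c)\le\sqrt d$, every model of Section 2 has the same asymptotic constant $\beta_{HK}$. On these instances, the fraction of the DFJ gap that they close tends to zero.

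### 4.2 Asymmetric costs

Gouveia and Pires [13] showed that precedence variables can imply lifted circuit inequalities. We need one inequality of this type, and we derive it directly.

Let $a,b,d\ne1$ be distinct, and consider a solution of $\text{P-MCF+}_L$. The flow $y^k$ equals $x$ on the arcs entering $k$ and vanishes on those leaving $k$. At a node $j\neq1,k$, the flow $y^k$ has throughput $v_j^k$ and the flow $x-y^k$ has throughput $1-v_j^k$.

For commodity $b$, we have $v_a^b\ge x_{ab}+y^b_{ad}$ and $v_d^b\le y^b_{ad}+1-x_{ad}-x_{bd}$. Therefore

$$v_a^b-v_d^b\ge x_{ab}+x_{ad}+x_{bd}-1.$$

For commodity $d$, at least $x_{da}$ units of $x-y^d$ enter $a$. None leave on $(a,d)$, and at most $1-x_{ab}-x_{ad}$ leave for nodes other than $b$ and $d$. Therefore

$$1-v_b^d\ge x_{da}+x_{ab}+x_{ad}-1.$$

For commodity $a$, at least $x_{da}$ units of $y^a$ leave $d$. None enter on $(a,d)$, and at most $1-x_{ad}-x_{bd}$ enter from nodes other than $a$ and $b$. Therefore

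$$v_b^a\ge x_{da}+x_{ad}+x_{bd}-1.$$

Adding the three inequalities and using (3), we obtain

$$2(x_{ab}+x_{bd}+x_{da})+3x_{ad}\le4.\tag{10}$$

**Proposition 4.2** *For every $n\ge4$ there are metric costs with $\Delta(c)=3$ such that, with $r=\lfloor(n-1)/3\rfloor$,*

$$v(\text{P-MCF+}_L)\ \ge\ v(\mathrm{DFJ}_L)+\frac r2\ \ge\ v(\text{EC-MCF}_L)+\frac r2-75.$$

**Proof.** Partition $V$ into $r$ triples and single nodes, with the depot single, and arrange these blocks in a ring. In each triple $(a,b,d)$, give value $\frac12$ to the four arcs in (10).

The entrances of a triple are $a,b$ and its exits are $b,d$. A single node counts twice as an entrance and twice as an exit. Match the exits of each block to the entrances of the next by arcs of value $\frac12$, adding the values of parallel arcs. Then (1) holds.

To verify (2), we show that at least four of these half-valued arcs cross each cut, counting both directions. This number is even by (1).

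- If no triple is split, the ring contributes at least four arcs.
- If two or more triples are split, each contributes at least two.
- If exactly one triple is split, with $a$ separated from $d$, it contributes three arcs, and parity gives a fourth.
- If exactly one triple is split, with $b$ separated from $a,d$, it contributes two arcs. One arc from the preceding block and one arc to the following block also cross.

So the point lies in $\mathcal S(V)$, and it violates (10) by $\frac12$ in each triple. Let $\alpha$ be the sum of the coefficient vectors of these $r$ inequalities, and put $c_{ij}=6-\alpha_{ij}$. The costs lie in $[3,6]$ and are therefore metric. We have $v(\text{P-MCF+}_L)\ge6n-4r$ and $v(\mathrm{DFJ}_L)\le6n-\frac92r$. Proposition 3.4 gives the second inequality. □

## 5 Comparing worst-case ratios

Proposition 4.2 leaves open whether precedence constraints improve the worst-case ratio for asymmetric metric costs. We now show that they do not, even in combination with positions.

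We use the standard device of *repeating nodes*. Each node is replaced by one or more copies at mutual cost zero, which inherit its other costs. For metric costs this does not change the cost of an optimal tour.

**Proposition 5.1** *Let a metric instance have DFJ bound $\lambda$, and let $\delta>0$. Some instance obtained from it by repeating nodes has $v(\text{EC-MCF++}_L)\le\lambda+\delta$.*

**Proof.** Let $x\in\mathcal S(V)$ be optimal, and fix $0<\varepsilon\le1$. Put $\xi_{st}=x_{st}+\varepsilon$ for $s\ne t$. This is a circulation with outdegree $D=1+\varepsilon(n-1)$ at every node. Choose a positive rational probability vector $\mu$ on $V$ with $\sum_s\mu_s(c_{1s}+c_{s1})\le\varepsilon$, where $c_{11}=0$.

In this proof, $T$ is a large integer for which all $m_s=\mu_sT$ are integers. The new instance consists of a depot, which is a copy of node 1, and a cluster $C_s$ of $m_s$ copies of each $s\in V$. Let $U$ be the union of the clusters. For distinct $i\in C_s$ and $j\in C_t$, put

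$$X_{ij}=\frac{\xi_{st}}{m_sm_t}\quad(s\ne t),\qquad X_{ij}=\frac{1-D/m_s}{m_s-1}\quad(s=t).$$

For large $T$, we have $0\le X_{ij}\le\frac12$, and $X$ satisfies (1) on $U$. The stationary solution $z(X)$ costs at most $\lambda+\varepsilon\sum c_{st}+\varepsilon$, which is at most $\lambda+\delta$ for small $\varepsilon$. It remains to show that it is feasible with all $v_j^k=\frac12$, since (3) and (4) then hold.

Fix $k\in C_a$. We construct a random closed walk $k=w_0,w_1,\dots,w_T=k$ in $U$, with no interior visit to $k$, such that

$$\mathbb E\,|\{h:(w_{h-1},w_h)=(i,j)\}|=X_{ij},\qquad \mathbb E\sum_{h:\,w_h=j}h=\frac T2\quad(j\ne k).\tag{11}$$

This suffices. Delete one of the $T$ arcs uniformly at random and insert the depot in its place. The first condition shows that the resulting circuit represents $z(X)$. The visit $w_h$ precedes $k$ with probability $h/T$, so the second condition gives $v_j^k=\frac12$.

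*1. Choosing the order of the clusters.* An *itinerary* is a closed walk in $V$ that starts and ends at $a$. For $s\ne a$, (2) provides a unit flow $f\le x$ from $a$ to $s$, and $x-f$ is a unit flow from $s$ to $a$. Path decomposition gives a random itinerary $R_s$ through $s$ whose mean arc vector is at most $x$. Let $R_a$ be the itinerary with no arcs. Let $g\le x$ be the mean arc vector of $R_s$ when $s$ is drawn from $\mu$.

Put $\eta=\varepsilon/2$. The circulation $(\xi-(1-\eta)g)/\eta$ is at least 2 on every arc. By integrality of circulations, it is the mean of finitely many integral circulations that are at least 2 on every arc.

Each of these is the arc vector of an itinerary, which we call *complete*. Its first and last arcs can be prescribed freely, because deleting one copy of each leaves a connected multigraph with the required Euler trail. We choose these two arcs uniformly at random.

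Now take a complete itinerary with probability $\eta$, and $R_s$ with probability $(1-\eta)\mu_s$. The mean arc vector is exactly $\xi$. This distribution has finite support and does not depend on $T$.

*2. Choosing the time spent in each cluster.* A *schedule* divides the indices $1,\dots,T-1$ into consecutive blocks, one for each stop of the itinerary. All blocks are nonempty, except on the following events.

For each $s\ne a$, reserve an event of probability $\xi_{as}/m_a$ on which the itinerary is complete, begins with $(a,s)$, and has an empty first block. Similarly, reserve an event of probability $\xi_{sa}/m_a$ on which it is complete, ends with $(s,a)$, and has an empty last block. These probabilities are $O(1/T)$, so the events can be chosen disjoint for large $T$. Fix their schedules in any admissible way.

For a schedule, let $H_s$ be the set of indices assigned to $s$, and put

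$$P_s=\frac{|H_s|}T,\qquad Q_s=\frac1{T^2}\sum_{h\in H_s}\Bigl(h-\frac T2\Bigr).$$

Every schedule satisfies

$$\sum_sP_s=1-\frac1T,\qquad\sum_sQ_s=0.\tag{12}$$

We want to achieve

$$\mathbb E P_s=\frac{|C_s\setminus\{k\}|}T,\qquad\mathbb E Q_s=0\qquad\text{for all } s\in V.\tag{13}$$

On $R_s$, give one block at $s$ all but a bounded number of the indices. Then $(P,Q)=(e_s,0)+O(1/T)$, where $e_s$ is a unit vector. To obtain (13), the unreserved complete itineraries must therefore have a prescribed conditional mean. This mean equals $(\mu,0)+O(1/T)$ and satisfies (12).

A complete itinerary contains every arc $(s,t)$. It can spend almost all its time at $s$, or almost the first half at $s$ and almost the second half at $t$. Up to $O(1/T)$, its schedules thus realize each of the points

$$(e_s,0),\qquad\Bigl(\frac{e_s+e_t}2,\ \frac{e_t-e_s}8\Bigr)\quad(s\ne t).$$

These points affinely span the space $\{\sum P_s=1,\ \sum Q_s=0\}$. The point $(\mu,0)$ is a combination of all of them with positive weights: give each point of the second kind the same small weight, and use $\mu>0$. Hence $(\mu,0)$ lies in the relative interior of their convex hull.

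The actual schedule vectors and the prescribed mean are $O(1/T)$ perturbations of these points, and all lie in the space (12). So, for large $T$, each complete itinerary has a mixture of schedules with exactly the prescribed mean. This proves (13).

*3. Choosing the nodes.* For $h\in H_s$, choose $w_h\in C_s\setminus\{k\}$ so that consecutive nodes differ. Then apply an independent uniformly random permutation to each set $C_s\setminus\{k\}$.

By (13) and symmetry, each $j\ne k$ is visited once in expectation and satisfies the second condition in (11). The reserved events give the correct values to the arcs between $k$ and the other clusters. The itinerary has mean arc vector $\xi$, so all other arcs between clusters also have the correct values.

The degree equations at $k$ then determine the common value of the arcs from $k$ to $C_a\setminus\{k\}$, and that of the arcs in the opposite direction. The degree equations at the other nodes determine the common value inside each $C_s\setminus\{k\}$. Since $X$ satisfies the same equations, the first condition in (11) holds.

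There are finitely many choices of $a$, so one value of $T$ serves for all $k$. □

For a family $\mathcal F$ of metric instances, let $\rho_{\mathcal F}(\mathrm P)$ be the supremum of the optimal tour cost divided by $v(\mathrm P_L)$, over the instances with positive optimum. If the bound of P is at least that of DFJ, then $\rho_{\mathcal F}(\mathrm P)\le\rho_{\mathcal F}(\mathrm{DFJ})$. Letting $\delta\to0$ in Proposition 5.1 gives the reverse inequality in the following setting.

**Proposition 5.2** *Let $\mathcal F$ be a family of metric instances closed under repeating nodes. If the bound of P always lies between those of DFJ and EC-MCF++, then $\rho_{\mathcal F}(\mathrm P)=\rho_{\mathcal F}(\mathrm{DFJ})$.*

For all metric instances, this common ratio is at least 2 [2] and less than 15 [21]. For points in the Euclidean plane, with coincident points allowed, it is at least $4/3$ [15].

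The vector with all $v_j^k=\frac12$ is the average of a linear order and its reverse. Propositions 4.1, 5.1 and 5.2 therefore remain true if every valid inequality of the linear ordering polytope is added to EC-MCF++.

## 6 Updated Classification and Conclusions

Table 1 collects the results. The gain of a model P is the supremum of $(v(\mathrm P_L)-v(\mathrm{DFJ}_L))/\Delta(c)$ over nonconstant costs on $n$ nodes. The upper bound $n$ on any gain is immediate. We write $\rho$ for the worst-case ratio of DFJ on metric instances.

| Models | Gain, arbitrary costs | Gain, symmetric costs | Worst-case ratio, metric costs |
|---|---|---|---|
| P-MCF | 0 | 0 | $\rho$ |
| C-MCF, EC-MCF | between $1/4$ and 25 | at most 25 | $\rho$ |
| P-MCF+, SST | $\Theta(n)$ | at most 25 | $\rho$ |
| C-MCF+, C-MCF++, EC-MCF+, EC-MCF++ | $\Theta(n)$ | at most 25 | $\rho$ |

Table 1: Strength of the relaxations relative to DFJ.

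The two approaches compared in [9] thus behave differently as $n$ grows. Positions alone are worth a bounded number of arcs. Precedence variables can be worth a constant fraction of the tour, but only for asymmetric costs. Neither approach, nor their combination, changes the worst-case ratio on metric instances.

We have not optimized the constant 25, and it is too large to be informative for the instances with 34 to 45 nodes tested in [9]. The gains of EC-MCF over P-MCF reported there are all below a tenth of the average arc cost of an optimal tour. Our results do not limit the usefulness of EC-MCF when costs depend on positions, which is the setting for which it was designed [10].

Two questions remain open. The first is the best constant in Proposition 3.4. The second is whether, for asymmetric costs, the bound of EC-MCF++ is always within $O(\Delta(c))$ of that of SST.
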